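# The Price of a Shared Seed: Replicability Takes Twice the Samples of Statistical Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Two laboratories train on independent samples from one population. How much more data do they need to obtain the *same* classifier from a shared random seed than to obtain classifiers with nearly the same *distribution*? The equivalence between replicability and total variation (TV) indistinguishability, due to Kalavasis, Karbasi, Moran and Velegkas, places the factor between 1 and 4 when the stability parameter $\rho$ is small. We show that it is 2. For every class of VC dimension $d$ over a finite domain, the leading constants of the two agnostic sample complexities have ratio $2+O(d^{-1/4})$.

The proof gives two transformations, valid for every finite learning problem with bounded loss. Up to lower-order terms, the first turns a $\rho$-TV indistinguishable learner into a $\sqrt2\rho$-replicable one, beating the factor 2 of optimal correlated sampling. The second turns a $\rho$-replicable learner into a $(\rho/\sqrt2)$-TV indistinguishable one.

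## 1 Introduction

A repeated experiment can be asked to meet two standards. The weaker one is that no test can tell the new outcome from the old. The stronger one is that the two outcomes coincide. Both have been formalized for learning algorithms. We write $A(S,r)$ for the output of a learner on sample $S$ and seed $r$, and $A(S)$ for its distribution over the seed.

**Definition 1 (TV Indistinguishability [KKMV23] and Replicability [ILPS22]).** Let $S,S'\sim\mathcal D^n$ be independent. The learner $A$ is

- *$\rho$-TV indistinguishable* if $\mathbf E\, d_{\rm TV}(A(S),A(S'))\le\rho$ for every $\mathcal D$;
- *$\rho$-replicable* if $\Pr_{S,S',r}[A(S,r)\ne A(S',r)]\le\rho$ for every $\mathcal D$.

**The known equivalence.** Kalavasis, Karbasi, Moran and Velegkas [KKMV23] observed that a $\rho$-replicable learner is $\rho$-TV indistinguishable. On countable domains, they proved conversely that a $\rho$-TV indistinguishable rule has a $\frac{2\rho}{1+\rho}$-replicable implementation with the same posteriors $A(S)$. Sample complexity scales as $1/\rho^2$, so replicability costs between one and four times as much data.

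**The price of the seed.** Each direction is tight as a statement about a single rule. A practitioner, however, is given a learning problem and may choose the rule. The best indistinguishable learner might be replicable at no cost, or the cost might vary from class to class.

**Question 1.** For a given hypothesis class, what is the ratio between the optimal sample complexities of replicable and TV indistinguishable learning?

### 1.1 Finite Learning Problems

A *finite learning problem* consists of an example space $[N]$, a finite output set $\mathcal O$, a loss $\ell:\mathcal O\times[N]\to[0,1]$ and a nonempty class $\mathcal H\subseteq\mathcal O$. Put
$$\mathrm{err}_{\mathcal D}(h)=\mathbf E_{i\sim\mathcal D}\,\ell(h,i),\qquad \mathrm{exc}_{\mathcal D}(h)=\mathrm{err}_{\mathcal D}(h)-\min_{h^*\in\mathcal H}\mathrm{err}_{\mathcal D}(h^*).$$
A learner is *$\alpha$-accurate* if its expected excess error is at most $\alpha$ for every $\mathcal D$.

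Agnostic binary classification on a finite domain $\mathcal X$ is the case of examples in $\mathcal X\times\{0,1\}$, the zero-one loss, and $\mathcal O=\{0,1\}^{\mathcal X}$. All results also hold for proper learning, where $\mathcal O=\mathcal H$.

Let $n_{\rm TV}(\alpha,\rho)$ and $n_{\rm rep}(\alpha,\rho)$ be the least sample sizes of $\alpha$-accurate learners that are, respectively, $\rho$-TV indistinguishable and $\rho$-replicable. For $\bullet\in\{\mathrm{TV},\mathrm{rep}\}$ define
$$\underline c_\bullet(\alpha)=\liminf_{\rho\to0}\rho\sqrt{n_\bullet(\alpha,\rho)},\qquad \overline c_\bullet(\alpha)=\limsup_{\rho\to0}\rho\sqrt{n_\bullet(\alpha,\rho)},\qquad K_\bullet=\limsup_{\alpha\to0}\alpha^2\,\overline c_\bullet(\alpha)^2 .$$
Informally, $n$ examples buy stability $c_\bullet(\alpha)/\sqrt n$, and $K_\bullet$ is the leading constant in $n_\bullet\approx K_\bullet/(\alpha\rho)^2$. The letter $C$ denotes absolute constants that may change from line to line.

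### 1.2 Summary of Contributions

- In Section 2, we make a TV indistinguishable learner replicable while losing only a factor $\sqrt2$ in $\rho$, up to lower-order terms.
- In Section 3, we show that a replicable learner has slack of the same size: it yields a TV indistinguishable learner whose parameter is smaller by a factor $\sqrt2$.
- In Section 4, we answer Question 1. Every class of VC dimension $d$ over a finite domain satisfies
$$K_{\rm rep}/K_{\rm TV}=2+O(d^{-1/4}).$$
We also give versions for fixed $\alpha$.

No symmetry of the class is assumed, and neither constant is computed. The results are asymptotic in $\rho$: how small $\rho$ must be depends on the problem and on $\alpha$, and we give no effective bound.

### 1.3 Related Work

**Correlated sampling.** The closest work is [KKMV23], which uses the coupling of Angel and Spinka [AS19]. Its error $2\delta/(1+\delta)$ at distance $\delta$ is optimal for correlated sampling [BGH+20]. We avoid this obstruction by first smoothing the rule, which changes its posteriors but barely changes its accuracy. Our building block is the exponential-clock coupling, whose collision probability is computed in [MJ18].

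**Sample complexity.** Bun et al. [BGH+23] related replicability to privacy and perfect generalization, and learned finite classes from roughly $\log^2|\mathcal H|/(\alpha\rho)^2$ examples. Lower bounds that are nearly quadratic in the VC dimension appear in [BGH+23, HIK+24, HIY25]. The realizable case is treated in [LMPS26, Zha26]. These results hold up to constant or logarithmic factors, so they do not distinguish the two notions of Definition 1.

**Isoperimetry.** Hopkins et al. [HIK+24] connected replicability with tilings of small surface area. Novaga and Song [NS26] showed that the best convex lattice tile has, in high dimension, $\sqrt2$ times the surface area of a ball of equal volume. The partitions induced by a learner need be neither convex nor periodic. We control them with the Gaussian multi-bubble theorem of Milman and Neeman [MN22]. Our passage from disagreement probabilities to gradients adapts a device of Modica and Mortola [MM77], and is close to Neeman's argument for testing surface area [Nee14].

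## 2 From TV Indistinguishability to Replicability

The parameter $R$ below is the inverse of a noise level. A larger $R$ preserves accuracy better, while a smaller $R$ gives a sharper stability guarantee.

**Theorem 1 (TV Indistinguishability $\Rightarrow$ Replicability).** *Consider a finite learning problem with $N\ge3$, and suppose $c=\underline c_{\rm TV}(\alpha)\in(0,\infty)$. For every $R\in(0,c]$,*
$$\overline c_{\rm rep}\Big(\alpha+C\,\frac{c+N}{R^2}\Big)\le\sqrt2\,c+C\,c^{1/3}R^{2/3}.$$

**Proof Sketch of Theorem 1.** Represent $\mathcal D$ by the point $R\sqrt{\mathcal D}\in\mathbb R^N$. As $\rho\to0$, the learner is described by a map $f$ from points to output distributions. Let $s=\nabla\log f_h$ be the score of a random output $h$. The TV parameter is proportional to $\mathbf E|s|$, whereas exponential clocks disagree at a rate proportional to $\mathbf E|s-s'|$, with $s'$ an independent copy of $s$.

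The triangle inequality gives the known factor 2. Cauchy–Schwarz gives $\sqrt2\,(\mathbf E|s|^2)^{1/2}$, which is useless when $|s|$ is occasionally very large. We therefore add Gaussian noise to the point and sort the outcomes into strata by a log-likelihood ratio $L$. Within a stratum, the mean of $|s|^2$ is at most about $2L$. Gaussian isoperimetry bounds the mean of $\sqrt{2L_+}$ by the TV cost. The two parties first agree on a stratum, which is cheap because the stratum has low entropy, and then agree on an output within it. The full proof is in Appendix C.

## 3 From Replicability to TV Indistinguishability

**Theorem 2 (Replicability $\Rightarrow$ Stronger TV Indistinguishability).** *Consider a finite learning problem with $N\ge3$, and suppose $c=\underline c_{\rm rep}(\alpha)\in(0,\infty)$. For every $R>0$,*
$$\overline c_{\rm TV}\Big(\alpha+C\,\frac{c+N}{R^2}\Big)\le\frac{c}{\sqrt2}+CR.$$

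**Proof Sketch of Theorem 2.** Once the seed is fixed, a replicable learner nearly partitions the space of distributions according to its output. Its disagreement probability controls the total perimeter of the cells. After Gaussian noise is added, the TV cost of a cell is the length of its Gaussian first moment. For a halfspace, this length equals the perimeter. Many small cells cannot all resemble halfspaces, and the multi-bubble theorem shows that their total perimeter is at least $\sqrt2$ times the total length of their moments, minus a constant. The full proof is in Appendix D.

## 4 The Price of Replicability in Binary Classification

The error terms in Theorems 1 and 2 are small when $c$ is large. The next proposition gives the required estimate. Its orders of magnitude are known (Section 1.3), but we need a version without factors of $\log(1/\rho)$. It is proved in Appendix E.

**Proposition 1 (Order of the Constants).** *Let $\mathcal X$ be finite, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge C$, and let $0<\alpha\le1/600$. Then*
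$$\frac{d}{C\alpha}\le\underline c_{\rm TV}(\alpha)\le\overline c_{\rm rep}(\alpha)\le\frac{C\log|\mathcal H|}{\alpha}.$$

**Theorem 3 (The Price of the Seed).** *There is an absolute constant $C$ with the following property. Let $\mathcal X$ be finite, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, let $0<\alpha\le1/600$, and set*
$$\varepsilon=C\Big(\frac1d+\frac{\alpha|\mathcal X|}{d^2}\Big)^{1/4}.$$
*If $\varepsilon\le1/2$, then for all sufficiently small $\rho$,*
$$n_{\rm rep}((1+\varepsilon)\alpha,\rho)\le(2+\varepsilon)\,n_{\rm TV}(\alpha,\rho),\qquad n_{\rm rep}(\alpha,\rho)\ge(2-\varepsilon)\,n_{\rm TV}((1+\varepsilon)\alpha,\rho).$$

*Proof.* Let $\eta=(1/d+\alpha|\mathcal X|/d^2)^{1/4}$. The hypothesis forces $\eta\le1$ and makes $d$ large enough for Proposition 1. Let $c$ be either $\underline c_{\rm TV}(\alpha)$ or $\underline c_{\rm rep}(\alpha)$. Then $d/(C\alpha)\le c<\infty$. Since $N=2|\mathcal X|$, we get $(c+N)/(\alpha c^2)\le C\eta^4$.

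Take $R=c\eta^{3/2}$. Then $(c+N)/R^2\le C\eta\alpha$ and $R\le c^{1/3}R^{2/3}=c\eta$. Theorems 1 and 2 give
$$\overline c_{\rm rep}((1+C\eta)\alpha)\le(\sqrt2+C\eta)\,\underline c_{\rm TV}(\alpha),\qquad \overline c_{\rm TV}((1+C\eta)\alpha)\le\Big(\frac1{\sqrt2}+C\eta\Big)\underline c_{\rm rep}(\alpha).\tag{1}$$
Squaring and enlarging the constant proves the theorem. ∎

The slack in the accuracy can be removed in two ways.

**Corollary 1.** *Let $\mathcal H$ have VC dimension $d\ge C$ over a finite domain. With absolute implied constants:*

*(a) $K_{\rm rep}/K_{\rm TV}=2+O(d^{-1/4})$.*

*(b) In the setting of Theorem 3, suppose $\kappa=\varepsilon\log|\mathcal H|/d\le1$. Then $n_{\rm rep}(\alpha,\rho)/n_{\rm TV}(\alpha,\rho)=2+O(\kappa)$ for all sufficiently small $\rho$. For $\mathcal H=\{0,1\}^{[d]}$, this is $2+O(d^{-1/4})$ at every $\alpha\le1/600$.*

*Proof.* (a) Both constants are positive and finite by Proposition 1. For $\alpha\le d/|\mathcal X|$, the inequalities (1) hold with $\eta$ replaced by $(2/d)^{1/4}$. Multiply by $\alpha$ and let $\alpha\to0$.

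(b) Use the seed to run a $(1+\varepsilon)\alpha$-accurate learner with probability $1-2\varepsilon$, and an $(\alpha/2)$-accurate learner otherwise. The mixture is $\alpha$-accurate, and both stability parameters are convex under mixing. By Proposition 1,
$$\overline c_\bullet(\alpha)\le\overline c_\bullet((1+\varepsilon)\alpha)+2\varepsilon\,\overline c_\bullet(\alpha/2)\le\overline c_\bullet((1+\varepsilon)\alpha)+C\kappa\,\underline c_{\rm TV}(\alpha).$$
Combine this with (1), using $\underline c_{\rm TV}\le\underline c_{\rm rep}$ and $\varepsilon=O(\kappa)$. ∎

**Remark 1 (Small Problems).** Some largeness assumption is necessary. If $|\mathcal O|=2$, comparing $A(S)(h)$ with a shared uniform threshold is an optimal coupling for all pairs of samples at once. The ratio is then exactly 1.

**Remark 2 (Confidence Parameter).** Let $e(S)$ be the excess error averaged over the posterior $A(S)$. One may instead require $\Pr[e(S)>\alpha]\le\beta$ for a fixed $\beta\in(0,1)$. Indistinguishability gives $\mathbf E|e(S)-\mathbf Ee(S)|\le\rho$. By Markov's inequality, the two accuracy notions differ by a shift in $\alpha$ of at most $\rho/\min(\beta,1-\beta)$. The constants $K_\bullet$ are therefore unchanged.

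## 5 Conclusion

For classes of large VC dimension over finite domains, exact agreement from a shared seed asymptotically takes twice as much data as agreement in distribution. The following questions remain open.

1. What is the ratio for a fixed $\rho$ as the dimension grows?
2. Is it also 2 in realizable learning, or over infinite domains? Our noise does not preserve realizability, and its cost depends on $N$.
3. Is the ratio ever larger than 2 for a small problem?

## A Preliminaries

In the appendices, constants in $O(\cdot)$ may depend on the problem, on fixed auxiliary parameters and on fixed functions. They never depend on $n$, on $\mathcal D$, or on the points at which a function is evaluated. The letter $C$ still denotes absolute constants.

### A.1 Gaussian Facts

Let $\gamma$ be the standard Gaussian measure, $Z\sim\gamma$, and $\mathrm{Per}$ the Gaussian perimeter. Let $\varphi,\Phi$ be the one-dimensional density and distribution function. Put $U=\varphi\circ\Phi^{-1}$ and $\lambda(t)=\sqrt{2(\log t)_+}$. We use the following standard facts.

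- **(F1)** If $F\in[0,1]$ is a random variable with mean $u$, then $|\mathbf E[FZ]|\le U(u)$. Moreover, $u(\lambda(1/u)-C)\le U(u)\le u\lambda(1/u)$ and $u(1-u)\le CU(u)$.
- **(F2)** Every probability measure $\nu$ satisfies $|\int z\,d\nu|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **(F3)** For nonnegative $F\in W^{1,1}_{\rm loc}$, we have $\int|\nabla F|\,d\gamma\ge\int_0^\infty U(\gamma(F>t))\,dt$. This is Gaussian isoperimetry combined with the coarea formula.
- **(F4)** The maximum of $m$ independent standard normals has mean at least $\lambda(m)-C$.
- **(F5)** If $Y_1,\dots,Y_n$ are i.i.d. and centered, with variance $s^2$ and $|Y_i|\le b$, then $n^{-1/2}\sum_i Y_i$ is within Wasserstein-1 distance $Cb/\sqrt n$ of $N(0,s^2)$ (see [Gol07]).

**Theorem (Gaussian Multi-Bubble [MN22]).** *Let $2\le m\le M+1$. Among partitions of $\mathbb R^M$ into $m$ Borel sets with prescribed positive Gaussian measures, the sum of the Gaussian perimeters is minimized by the Voronoi cells of $m$ equidistant points. Every vector of positive measures summing to one is attained by a translate of a fixed such configuration.*

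### A.2 Kernels

A *kernel* is a map $f$ from Euclidean space to distributions on $\mathcal O$, with coordinates $f_h\in W^{1,1}_{\rm loc}$. Its *slope* is $\|\nabla f\|=\sum_h|\nabla f_h|$. Its *smoothing* is $Pf(x)=\mathbf Ef(x+Z)$. The smoothing is a smooth function, and
$$\nabla Pf_h(x)=\mathbf E[Zf_h(x+Z)]=\mathbf E\nabla f_h(x+Z).$$

The next lemma is a form of Ledoux's $L^1$ logarithmic Sobolev inequality [Led88].

**Lemma 1 (Slope Bounds the Likelihood Ratio).** *Draw $Z\sim\gamma$ and $H\sim f(x+Z)$, and let $L=\log\big(f_H(x+Z)/Pf_H(x)\big)$. Then*
$$\mathbf E\sqrt{2L_+}\le\mathbf E\|\nabla f(x+Z)\|+C.$$

*Proof.* Let $F\ge0$ satisfy $\int F\,d\gamma=1$, and put $m(t)=\gamma(F>t)$. Then $m(t)\le1/t$ and $\int_0^\infty m=1$. By (F3) and (F1),
$$\int|\nabla F|\,d\gamma\ge\int_0^\infty m(t)\lambda(t)\,dt-C=\int F\int_0^1\lambda(Fs)\,ds\,d\gamma-C\ge\int F\lambda(F)\,d\gamma-C.$$
The last step uses $\lambda(Fs)\ge\lambda(F)-\lambda(1/s)$ and the integrability of $\lambda(1/s)$. Apply this to $F=f_h(x+\cdot)/Pf_h(x)$ for each $h$ with $Pf_h(x)>0$, and average with weights $Pf_h(x)$. ∎

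### A.3 Samplers

Let $\Sigma_R$ be the sphere of radius $R$ about the origin of $\mathbb R^N$.

**Definition 2 (Rate).** A function $\delta:\Sigma_R\times\Sigma_R\to[0,1]$ has *rate at most $p$* if the following holds. For every $x\in\Sigma_R$ there are finitely many vectors $a_j(x)$, with $\sum_j|a_j(x)|\le p$, such that
$$\delta(y,y')\le\frac12\sum_j|\langle a_j(x),y-y'\rangle|+O(|y-x|^2+|y'-x|^2).\tag{2}$$
A *sampler* for a kernel $q$ is a random map $J:\Sigma_R\to\mathcal O$ with $J(x)\sim q(x)$ for each $x$. Its rate is the rate of $\Pr[J(y)\ne J(y')]$.

If $q$ is smooth near $\Sigma_R$, Taylor's theorem shows that $d_{\rm TV}(q(y),q(y'))$ has rate at most $\max_{\Sigma_R}\|\nabla q\|$.

**Lemma 2 (Exponential Clocks).** *Let $w(x)$ be a strictly positive probability vector on a finite set, smooth near $\Sigma_R$, and let $s_i=\nabla\log w_i$. Let $E_i$ be independent standard exponentials, and set $J(x)=\arg\min_iE_i/w_i(x)$. Then $J(x)\sim w(x)$, and $\Pr[J(y)\ne J(y')]$ satisfies (2) with the vectors $w_iw_j(s_i-s_j)$, evaluated at $x$ and indexed by ordered pairs $(i,j)$.*

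*Proof.* The law of $J(x)$ is standard. Write $w=w(y)$, $w'=w(y')$ and $\Delta_i=\log(w_i'/w_i)$. Conditioning on $E_i$ gives
$$\Pr[J(y)=J(y')=i]=\Big(\sum_j\max\Big\{\frac{w_j}{w_i},\frac{w'_j}{w'_i}\Big\}\Big)^{-1}=\frac{w_i}{1+\tau_i},\qquad\tau_i=\sum_jw_j(e^{\Delta_j-\Delta_i}-1)_+ .$$
So the disagreement probability is at most $\sum_iw_i\tau_i$. Expand this to first order about $x$, and combine the terms $(i,j)$ and $(j,i)$. ∎

## B Learning Rules and Kernels

### B.1 From Rules to Kernels

A *chart with speed $\sigma$* is a smooth family $(\mathcal D_x)_{x\in\Omega}$ of distributions with a common support, where $\Omega$ is open and $\sigma$ is positive and continuous. We require a constant $b$ such that, for all $x$ and all unit vectors $w$, the score $Y=\partial_w\log\mathcal D_x$ satisfies
$$\mathbf E_{\mathcal D_x}Y^2\le\sigma(x)^2,\qquad|Y|\le b\sigma(x).$$

Suppose $c=\underline c_\bullet(\alpha)<\infty$. Then there are $\alpha$-accurate $n$-sample learners $A_n$, for infinitely many $n$, whose stability parameters satisfy $\sqrt n\rho_n\to c$. When $c=0$, we may add ignored examples to ensure that $n\to\infty$. Let $a^n(x)$ be the output law of $A_n$ on $S\sim\mathcal D_x^n$.

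**Lemma 3 (Limit Kernel).** *Fix a chart with speed $\sigma$, and learners $A_n$ as above.*

*(a) Along a subsequence, $a^n$ converges pointwise to a locally Lipschitz kernel $f$ on $\Omega$. It satisfies $\|\nabla f\|\le\sqrt\pi\,c\,\sigma$ almost everywhere, and $\sum_hf_h(x)\,\mathrm{exc}_{\mathcal D_x}(h)\le\alpha$ everywhere.*

*(b) If the $A_n$ are $\rho_n$-replicable, there are random $C^1$ maps $g^n:\Omega\to[0,1]^{\mathcal O}$ such that, along this subsequence and for every $x$,*
$$\mathbf E\|\nabla g^n(x)\|\le(\sqrt\pi c+o(1))\sigma(x),\qquad\mathbf E\,\mathrm{dist}(g^n(x))\le C\rho_n,\qquad\mathbf Eg^n(x)\to f(x).$$
*Here $\mathrm{dist}$ is the $\ell_1$ distance to the nearest standard basis vector, and the $o(1)$ does not depend on $x$.*

*Proof.* Let $B\subseteq[N]^n$ be any event, and put $u(x)=\mathcal D_x^n(B)$. Then $\partial_wu=\mathbf E[1_B\sum_{j\le n}Y_j]$, where $Y_j$ is the centered score of the $j$th example. Use (F5) to couple the normalized sum with a Gaussian of variance at most one. Then (F1) gives
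$$|\nabla u|\le\sigma\sqrt n\,(U(u)+\delta_n),\qquad\delta_n=Cb/\sqrt n.$$
Define
$$G_n(u)=\frac1{\kappa_n}\int_0^u\frac{t(1-t)}{U(t)+\delta_n}\,dt,$$
with $\kappa_n$ chosen so that $G_n(1)=1$. Substituting $t=\Phi(z)$ shows that $\kappa_n\to\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$. For large $n$, the function $G_n$ is $C$-Lipschitz and fixes 0 and 1. Hence
$$|\nabla G_n(u(x))|\le\frac{\sigma\sqrt n}{\kappa_n}\,u(1-u),\qquad|G_n(u)-u|\le Cu(1-u).\tag{3}$$

(a) Replicable learners are TV indistinguishable, so it suffices to use the latter property. Let $u_{h,t}(x)=\Pr_S[A_n(S)(h)>t]$. The layer-cake formula gives
$$\sum_h\int_0^1u_{h,t}(1-u_{h,t})\,dt=\mathbf E\,d_{\rm TV}(A_n(S),A_n(S'))\le\rho_n,\qquad a_h^n=\int_0^1u_{h,t}\,dt.$$
Set $f_h^n=\int_0^1G_n(u_{h,t})\,dt$. By (3),
$$\|\nabla f^n\|\le\sigma\sqrt n\rho_n/\kappa_n,\qquad|f^n-a^n|_1\le C\rho_n.$$
Arzelà–Ascoli provides a locally uniform limit $f$. The slope constraint is convex, so it passes to the weak limit of the gradients. Normalization and accuracy are inherited from $a^n$.

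(b) For a seed $r$, let $u_h(x)=\Pr_S[A_n(S,r)=h]$ and $g_h^n=G_n(u_h)$. Replicability says that $\mathbf E_r\sum_hu_h(1-u_h)\le\rho_n$. We also have $\mathbf E_ru=a^n$ and
$$\mathrm{dist}(u)=2(1-\max_hu_h)\le2\sum_hu_h(1-u_h).$$
All three claims now follow from (3). ∎

**The square-root chart.** For $x\in\mathbb R^N\setminus\{0\}$, let $\mathrm{sq}(x)=(x_i^2/|x|^2)_i$. Fix $\xi\in(0,1)$ and put
$$\mathcal D_x=(1-\xi)\,\mathrm{sq}(x)+\xi\,\mathrm{Unif}.$$
Write $\theta=x/|x|$, let $\circ$ be the coordinatewise product, and let $w^\perp$ be the component of $w$ orthogonal to $\theta$. Then
$$\partial_w\mathrm{sq}(x)=2\,\theta\circ w^\perp/|x|.$$
It follows that this is a chart with $\sigma(x)=2/|x|$ and $b=N/\xi$.

The maps $f$ and $g^n$ from Lemma 3 are bounded and have gradients at most a constant times $1/|x|$. They therefore belong to $W^{1,1}_{\rm loc}(\mathbb R^N)$. For $N\ge3$ the function $1/|x|$ is superharmonic, so $\mathbf E\sigma(x+Z)\le2/R$ on $\Sigma_R$. In particular,
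$$\|\nabla Pf(x)\|\le\mathbf E\|\nabla f(x+Z)\|\le p:=\frac{2\sqrt\pi\,c}{R}\qquad(x\in\Sigma_R).\tag{4}$$

### B.2 Smoothing Preserves Accuracy

The output may be correlated with the added noise. The next lemma uses stability to bound the resulting overfitting.

**Lemma 4.** *In the square-root chart, suppose a kernel $f$ satisfies $\sum_hf_h(y)\,\mathrm{exc}_{\mathcal D_y}(h)\le\alpha$ for all $y\ne0$. Suppose also that $\|\nabla Pf\|\le p$ on $\Sigma_R$. Then for every $x\in\Sigma_R$,*
$$\sum_hPf_h(x)\,\mathrm{exc}_{\mathrm{sq}(x)}(h)\le\alpha+2\xi+\frac{2p}R+\frac{CN}{R^2}.$$

*Proof.* Let $h^*\in\mathcal H$ be optimal for $\mathrm{sq}(x)$, and let $\Delta_h=\ell(h,\cdot)-\ell(h^*,\cdot)\in[-1,1]^N$. With $\theta=x/R$, we have
$$|\mathrm{sq}(\theta+w)-\mathrm{sq}(\theta)-2\theta\circ w^\perp|_1\le C|w|^2.$$
For $|w|\le1/2$, this follows by expanding the denominator $|\theta+w|^2$. Otherwise the left side is at most $2+2|w|\le12|w|^2$.

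Take $w=Z/R$, and let $m_h=(\theta\circ\Delta_h)^\perp$, so that $|m_h|\le1$. Since $|\mathcal D_y-\mathrm{sq}(y)|_1\le2\xi$,
$$\mathrm{exc}_{\mathrm{sq}(x)}(h)=\langle\mathrm{sq}(x),\Delta_h\rangle\le\langle\mathcal D_{x+Z},\Delta_h\rangle+2\xi-\frac2R\langle Z,m_h\rangle+\frac{C|Z|^2}{R^2}.$$
Now let $h=H\sim f(x+Z)$ and take expectations. The first term on the right is at most $\mathrm{exc}_{\mathcal D_{x+Z}}(H)$, whose mean is at most $\alpha$. Finally,
$$|\mathbf E\langle Z,m_H\rangle|=\Big|\sum_h\langle\nabla Pf_h(x),m_h\rangle\Big|\le p.\qquad∎$$

### B.3 From Kernels to Rules

**Lemma 5.** *Let $q$ be a kernel that is smooth near $\Sigma_R$ and satisfies $\sum_hq_h(x)\,\mathrm{exc}_{\mathrm{sq}(x)}(h)\le\alpha$ on $\Sigma_R$. Let $\alpha'>\alpha$.*

*(a) If $\|\nabla q\|\le p$ on $\Sigma_R$, then $\overline c_{\rm TV}(\alpha')\le pR/(2\sqrt\pi)$.*

*(b) If $q$ has a sampler of rate at most $p$, then $\overline c_{\rm rep}(\alpha')\le pR/(2\sqrt\pi)$.*

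*Proof.* Fix $\xi\in(0,1)$ with $2\xi<\alpha'-\alpha$. For a distribution $\mathcal D$, set
$$\mathcal D^\xi=(1-\xi)\mathcal D+\xi\,\mathrm{Unif},\qquad x(\mathcal D)=R\sqrt{\mathcal D^\xi}\in\Sigma_R.$$
The map $x(\cdot)$ is smooth on the closed simplex. Let $X=x(\widehat{\mathcal D})$, where $\widehat{\mathcal D}$ is the empirical distribution of $S$. In case (a), the learner draws its output from $q(X)$. In case (b), it outputs $J(X)$, with the sampler $J$ as its seed.

We have $\mathbf E|X-x(\mathcal D)|^2=O(1/n)$ and $\mathrm{sq}(x(\mathcal D))=\mathcal D^\xi$. The expected excess error is thus at most $\alpha+2\xi+O(n^{-1/2})$, which is below $\alpha'$ for large $n$.

Let $X'$ come from an independent sample, and fix a unit vector $a$. Up to a term of expected size $O(1/n)$, the quantity $\langle a,X-X'\rangle$ equals
$$\sum_i\frac{a_iR(1-\xi)}{2\sqrt{\mathcal D_i^\xi}}\,\big(\widehat{\mathcal D}_i-\widehat{\mathcal D}'_i\big).$$
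This is an average of $n$ i.i.d. centered, uniformly bounded variables. Each has variance at most
$$2\sum_i\mathcal D_i\,\frac{a_i^2R^2(1-\xi)^2}{4\mathcal D_i^\xi}\le\frac{R^2}2.$$
By (F5), $\mathbf E|\langle a,X-X'\rangle|\le R/\sqrt{\pi n}+O(1/n)$, uniformly in $a$ and $\mathcal D$. Applying (2) at $x(\mathcal D)$ bounds the stability parameter by $pR/(2\sqrt{\pi n})+O(1/n)$. This holds for every large $n$, which proves both claims. ∎

## C The Proof of Theorem 1

**Proposition 2 (Two-Stage Sampler).** *Let $f$ be a kernel on $\mathbb R^N$ whose coordinates are bounded below by a positive constant. Suppose $p\ge1$ and $\mathbf E\|\nabla f(x+Z)\|\le p$ on $\Sigma_R$. Then $q=Pf$ has a sampler of rate at most $\sqrt2p+Cp^{1/3}$.*

*Proof.* **The strata.** For a point $x$, draw $Z,H,L$ as in Lemma 1. Put $T=p^{2/3}$. Since $f$ is bounded below, there is an integer $M\ge1$, independent of $x$, with $L\le MT$ always. Let $\zeta$ be an independent standard normal, and let $\Lambda$ be the element of $\{0,\dots,M\}$ nearest to $L/T+\zeta$. Then
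$$|T\Lambda-L_+|\le T(1+|\zeta|).\tag{5}$$

The functions $\psi_k(t)=\Pr[\Lambda=k\mid L=t]$ are smooth and positive. They satisfy $\sum_k|\psi_k'(t)|\le T^{-1}\int|\varphi'|\le1/T$. With $\varphi_N$ the Gaussian density on $\mathbb R^N$, define
$$g_{hk}(x)=\Pr[H=h,\Lambda=k]=\int\varphi_N(y-x)\,f_h(y)\,\psi_k\Big(\log\frac{f_h(y)}{q_h(x)}\Big)\,dy,\qquad W_k=\sum_hg_{hk}.$$
These functions are smooth and positive, and $\sum_kg_{hk}=q_h$.

**The sampler.** Use exponential clocks to choose a stratum $k$ with weights $W_k(x)$. Then use an independent set of clocks, one set for each $k$, to choose $h$ with weights $g_{hk}(x)/W_k(x)$. The output has law $q(x)$.

Let $J_k$ be the second-stage map for stratum $k$. The outputs at $y$ and $y'$ differ with probability at most
$$\Pr[\text{the strata differ}]+\sum_kW_k(y)\Pr[J_k(y)\ne J_k(y')].$$
Put $s_{hk}=\nabla\log g_{hk}$. By Lemma 2 and the triangle inequality, the rate is at most the maximum over $x\in\Sigma_R$ of $r_1+r_2$, where
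$$r_1=2\sum_k|\nabla W_k|,\qquad r_2=\sum_kW_k\sum_{h,h'}\frac{g_{hk}}{W_k}\frac{g_{h'k}}{W_k}\,|s_{hk}-s_{h'k}|.$$
Fix $x\in\Sigma_R$ from now on.

**The scores.** Differentiating under the integral gives $s_{hk}=b_{hk}+e_{hk}$, where
$$b_{hk}=\mathbf E[Z\mid H=h,\Lambda=k],\qquad g_{hk}e_{hk}=-\frac{\nabla q_h}{q_h}\,\mathbf E\Big[f_h(x+Z)\,\psi_k'\Big(\log\frac{f_h(x+Z)}{q_h}\Big)\Big].$$
Consequently,
$$\sum_{h,k}g_{hk}|e_{hk}|\le\|\nabla q\|/T\le p^{1/3}.\tag{6}$$

**The first stage.** Lemma 1 and (5) give $\mathbf E\sqrt{1+\Lambda}\le Cp$. Comparing the law of $\Lambda$ with weights proportional to $(1+k)^{-2}$ bounds its entropy:
$$\mathrm{Ent}(\Lambda)\le C+2\,\mathbf E\log(1+\Lambda)\le C+4\log(Cp).$$
By Jensen's inequality,
$$\sum_kW_k\lambda(1/W_k)\le\sqrt{2\,\mathrm{Ent}(\Lambda)}\le Cp^{1/3}.\tag{7}$$
Now $\nabla W_k=\mathbf E[Z1_{\Lambda=k}]+\sum_hg_{hk}e_{hk}$. So (F1), (6) and (7) give $r_1\le Cp^{1/3}$.

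**The second stage.** Independent copies $b,b'$ of a random vector satisfy $\mathbf E|b-b'|\le\sqrt{2\mathbf E|b|^2}$. Together with (6), this gives
$$r_2\le\sqrt2\sum_kW_k\sqrt{\mathbf E[|b_{Hk}|^2\mid\Lambda=k]}+2p^{1/3}.$$
Given $H=h$ and $\Lambda=k$, the density of $Z$ with respect to $\gamma$ is $f_h\psi_k/g_{hk}\le e^Lq_h/g_{hk}$. By (F2),
$$|b_{hk}|^2\le2\,\mathbf E[L_+\mid H=h,\Lambda=k]+2\log(q_h/g_{hk}).$$
Jensen's inequality gives $\sum_h(g_{hk}/W_k)\log(q_h/g_{hk})\le\log(1/W_k)$. Averaging over $h$ and using (7), we obtain
$$r_2\le\sqrt2\,\mathbf E\sqrt{2\,\mathbf E[L_+\mid\Lambda]}+Cp^{1/3}.$$
Finally, apply (5) twice and then Lemma 1:
$$\mathbf E\sqrt{2\,\mathbf E[L_+\mid\Lambda]}\le\mathbf E\sqrt{2T\Lambda}+C\sqrt T\le\mathbf E\sqrt{2L_+}+C\sqrt T\le p+Cp^{1/3}.$$
Thus $r_1+r_2\le\sqrt2p+Cp^{1/3}$. ∎

*Proof of Theorem 1.* Fix $0<\xi<\min\{1,N/R^2\}$. Apply Lemma 3(a) in the square-root chart to obtain $f$. Replace $f$ by $(1-\xi)f+\xi\,\mathrm{Unif}(\mathcal O)$. This bounds its coordinates away from zero, preserves (4), and adds at most $\xi$ to its excess error.

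Since $R\le c$, we have $p=2\sqrt\pi c/R\ge1$. Proposition 2 gives a sampler for $Pf$ of rate at most $\sqrt2p+Cp^{1/3}$. By Lemma 4, the excess error of $Pf$ on $\Sigma_R$ is at most $\alpha+C(c+N)/R^2$. After enlarging $C$, Lemma 5(b) bounds $\overline c_{\rm rep}$ at this accuracy by
$$\frac{R}{2\sqrt\pi}\big(\sqrt2p+Cp^{1/3}\big)\le\sqrt2c+Cc^{1/3}R^{2/3}.\qquad∎$$

## D The Proof of Theorem 2

**Lemma 6 (Perimeter versus Moments).** *There is an absolute constant $C_0$ such that every finite Borel partition $(V_i)$ of $\mathbb R^N$ satisfies*
$$\sqrt2\sum_i\Big|\int_{V_i}z\,d\gamma\Big|\le\sum_i\mathrm{Per}(V_i)+C_0.$$

*Proof.* Discard null cells, and let $v_1,\dots,v_m$ be the measures of the others. The case $m=1$ is trivial. By (F1), the left side is at most $\sqrt2\sum_iv_i\lambda(1/v_i)$.

Taking a product with a Euclidean space changes neither measures nor perimeters. The multi-bubble theorem therefore gives $\sum_i\mathrm{Per}(V_i)\ge\sum_i\mathrm{Per}(\Omega_i)$, where
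$$\Omega_i=\{z\in\mathbb R^m:z_i-t_i=\max_j(z_j-t_j)\}$$
and $t$ is chosen so that $\gamma(\Omega_i)=v_i$. Each facet of $\Omega_i$ has outer normal $(e_j-e_i)/\sqrt2$ for some $j$. The divergence theorem gives $\int_{\Omega_i}z_i\,d\gamma=\mathrm{Per}(\Omega_i)/\sqrt2$. Hence
$$\sum_i\mathrm{Per}(\Omega_i)=\sqrt2\,\mathbf EZ_I,\qquad I=\arg\max_i(Z_i-t_i).$$

Any other random index $I'$ with law $v$ satisfies $\mathbf EZ_{I'}\le\mathbf EZ_I$. Indeed, $Z_{I'}-t_{I'}\le Z_I-t_I$ and $\mathbf Et_{I'}=\mathbf Et_I$.

Let $E_i=-\log\Phi(Z_i)$. These are independent standard exponentials. Choose $I'=\arg\min_iE_i/v_i$, which has law $v$. The minimum $E_*=\min_iE_i/v_i$ is a standard exponential independent of $I'$. Given $I'=i$, the variable $Z_i=\Phi^{-1}(e^{-v_iE_*})$ thus has distribution function $\Phi^{1/v_i}$. It stochastically dominates the maximum of $\lfloor1/v_i\rfloor$ independent standard normals. By (F4),
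$$\mathbf EZ_{I'}\ge\sum_iv_i\lambda(1/v_i)-C.$$
Combining these bounds proves the lemma. ∎

A learner with a fixed seed defines a partition only approximately. We therefore need a robust version.

**Lemma 7.** *There is a finite $B=B(N,|\mathcal O|)$ such that every $g\in W^{1,1}_{\rm loc}(\mathbb R^N;[0,1]^{\mathcal O})$ satisfies*
$$\sqrt2\sum_h\Big|\int zg_h\,d\gamma\Big|\le\int\|\nabla g\|\,d\gamma+C_0+1+B\int\mathrm{dist}(g)\,d\gamma.$$

*Proof.* Suppose that for each integer $j\ge1$ some $g^j$ violates the inequality with $B=j$. The left side is at most $|\mathcal O|$ by (F1). So $\int\|\nabla g^j\|\,d\gamma$ is bounded and $\int\mathrm{dist}(g^j)\,d\gamma\to0$.

By compactness in BV on each ball and a diagonal argument, a subsequence converges almost everywhere. Its limit is the indicator vector of a partition $(V_h)$. The moments converge by dominated convergence, and lower semicontinuity gives
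$$\sum_h\mathrm{Per}(V_h)\le\liminf_j\int\|\nabla g^j\|\,d\gamma.$$
It follows that $\sqrt2\sum_h|\int_{V_h}z\,d\gamma|\ge\sum_h\mathrm{Per}(V_h)+C_0+1$, contradicting Lemma 6. ∎

*Proof of Theorem 2.* Fix $0<\xi<\min\{1,N/R^2\}$. Apply both parts of Lemma 3 in the square-root chart, and let $p=2\sqrt\pi c/R$. For $x\in\Sigma_R$, apply Lemma 7 to $g^n(x+\cdot)$ and average over the seed. Convexity of the norm and the bound $\mathbf E\sigma(x+Z)\le2/R$ give
$$\sqrt2\sum_h\Big|\int z\,\mathbf Eg_h^n(x+z)\,d\gamma(z)\Big|\le p+o(1)+C_0+1+CB\rho_n.$$
Let $n\to\infty$ along the subsequence. Dominated convergence yields
$$\sqrt2\,\|\nabla Pf(x)\|\le p+C_0+1\qquad(x\in\Sigma_R).$$

By (4) and Lemma 4, the excess error of $Pf$ on $\Sigma_R$ is at most $\alpha+C(c+N)/R^2$. After enlarging $C$, Lemma 5(a) bounds $\overline c_{\rm TV}$ at this accuracy by
$$\frac R{2\sqrt\pi}\cdot\frac{p+C_0+1}{\sqrt2}\le\frac c{\sqrt2}+CR.\qquad∎$$

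## E The Proof of Proposition 1

The middle inequality holds because replicability implies TV indistinguishability.

**Upper bound.** We use the exponential mechanism [MT07]. On the unit sphere, let
$$q_h(x)\propto\exp\big(-\beta\,\mathrm{err}_{\mathrm{sq}(x)}(h)\big)\quad(h\in\mathcal H),\qquad\beta=\frac{2\log|\mathcal H|}\alpha.$$
Its expected excess error is at most $\log|\mathcal H|/\beta=\alpha/2$. Since $|\nabla\,\mathrm{err}_{\mathrm{sq}(x)}(h)|\le2$ on the unit sphere, any two scores differ by at most $4\beta$ in norm. Lemma 2 gives a sampler of rate at most $4\beta$. Lemma 5(b) then gives $\overline c_{\rm rep}(\alpha)\le C\log|\mathcal H|/\alpha$.

**Lower bound.** Write the labels as $\pm1$. Let $\omega_1,\dots,\omega_d$ be shattered by $\mathcal H$, and put $a=300\alpha\le1/2$. For $x\in\mathbb R^d$, let $\mathcal D_x$ choose $i$ uniformly and give $\omega_i$ a label with mean $a\tanh x_i$. On an example with point $\omega_i$, the score in direction $w$ has absolute value at most $2a|w_i|$. So this is a chart with $\sigma=2a/\sqrt d$ and $b=\sqrt d$. Shattering gives
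$$\mathrm{exc}_{\mathcal D_x}(h)=\frac ad\sum_i|\tanh x_i|\;1\{h(\omega_i)\ne\mathrm{sgn}\,x_i\}.$$

Let $c=\underline c_{\rm TV}(\alpha)$, which is finite by the upper bound. Let $f$ be the kernel from Lemma 3(a), and draw $Z,H,L$ as in Lemma 1 at $x=0$. Let $m$ count the indices $i$ with $H(\omega_i)\ne\mathrm{sgn}\,Z_i$. Accuracy implies
$$\frac{\mathbf Em}d\le\Pr[|Z_1|\le0.1]+\frac{\alpha}{a\tanh0.1}<\frac18.$$
Hence $\Pr[m\le d/4]\ge1/2$.

If $H$ and $Z$ were independent, Hoeffding's inequality would bound the probability of $\{m\le d/4\}$ by $e^{-d/8}$. Their actual joint law has density $e^L$ with respect to the product of its marginals. Therefore
$$\Pr[m\le d/4,\ L\le d/16]\le e^{-d/16}.$$
For large $d$, it follows that $\Pr[L>d/16]\ge1/4$. Lemmas 1 and 3(a) now give
$$\frac14\sqrt{\frac d8}\le\mathbf E\sqrt{2L_+}\le\frac{600\sqrt\pi\,c\,\alpha}{\sqrt d}+C.$$
Once $d$ exceeds an absolute constant, this yields $c\ge d/(C\alpha)$. ∎
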